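# Three Coupled Rewirings Make Message Passing Universal, While Independent Ones Need Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistically rewired message-passing neural networks (PR-MPNNs) sample edge additions and removals and process the resulting graphs with an ordinary MPNN. They are known to separate certain graphs that MPNNs cannot, and to respect isomorphism on almost all graphs. Whether they can do both on *all* graphs, from a reasonable number of samples, has been open. We show that the answer depends on whether the rewired graphs share their samples. With independent samples, some 3-regular graphs of order $n$ require $\exp(\Omega(n))$ rewired graphs, for every learned prior and every budget. With shared samples, three rewired graphs and $O(n\log n)$ uniformly random edge flips suffice to compute any graph invariant, on every input, with high probability. This budget is optimal for ensembles of constant size. With polylogarithmically many rewired graphs, three-layer networks of polynomial size compute every invariant that has polynomial-size circuits.

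## 1 Introduction

Message-passing neural networks (MPNNs) cannot tell apart graphs that the 1-dimensional Weisfeiler–Leman algorithm (1-WL) does not distinguish (Morris et al., 2019; Xu et al., 2019). Qian et al. (2024a) proposed to go past this bound by changing the graph. In their PR-MPNNs, an upstream MPNN scores node pairs, sets of exactly $k$ pairs are drawn according to the scores, and downstream MPNNs process an ensemble of rewired graphs.

Their analysis pursues two goals: isomorphic inputs should rarely be separated, and non-isomorphic inputs should usually be separated. They reach the first for almost all graphs and the second for specially constructed pairs. They also observe that a learned prior reduces to the uniform one on regular graphs. This leaves open the basic question of whether one PR-MPNN can reach both goals on all graphs.

The difficulty is that rewiring destroys information. The downstream model is not told which pairs were changed. Too few changes leave symmetries unbroken, and too many make different inputs look alike.

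**Present work** We answer the question for both ways of forming an ensemble.

1. Three rewired graphs, built from two shared samples of $O(n\log n)$ pairs, make four-layer PR-MPNNs universal in a single forward pass (Theorem 4.1).
2. With polylogarithmically many rewired graphs and a near-linear total budget, a network of polynomial size recovers the input up to isomorphism (Theorem 4.2).
3. Without shared samples, exponentially many rewired graphs are needed, whatever the upstream MPNN and the budgets (Theorem 4.3).
4. Any universal ensemble of constant size must add $\Omega(n\log n)$ edges (Proposition 4.4).

*Thus the worst-case power of probabilistic rewiring is governed by the dependence between the rewired graphs, and learning the priors cannot replace it.*

### 1.1 Related Work

**Randomized MPNNs** Random node features give nodes identifiers while leaving the graph intact, and they yield universality (Abboud et al., 2021; see also Sato et al., 2021). DropGNN (Papp et al., 2021) removes random nodes and combines its runs node by node. Rewiring through virtual nodes separates certain graphs with positive probability and preserves isomorphism on almost all graphs (Qian et al., 2024b).

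Closest to our lower bound, Nerem et al. (2026) show that random colors from a fixed palette need exponentially many trials. They use the gadgets of Cai et al. (1992) to take the parity of many small blocks, any one of which can hide the answer. The same idea handles small budgets in our proof. Large budgets break all symmetries and require a different argument.

**Smoothed color refinement** Following Gaudio et al. (2022), Anastos et al. (2025) proved that 1-WL distinguishes all nodes of any graph after $O(n\log n)$ random flips, with high probability. This identifies the *perturbed* graph, whereas we need the *original* one. Along the way, we prove a version of their theorem with a larger constant, three rounds, and polynomially small error.

**Graph alignment** Our decoders align correlated graphs. Lemma A.6 adapts the union bound used for Erdős–Rényi graphs (Cullina & Kiyavash, 2016), and its deterministic criterion also appears in Zhang et al. (2026). The efficient decoder uses degree profiles (Ding et al., 2021) with periodic bins (Ding et al., 2023). The latter work requires edge probabilities bounded away from one, which excludes sparse perturbations of a fixed graph. We handle these through a linear assignment problem.

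## 2 Background

**Notations** Graphs are simple, undirected, and have node set $[n]$ and constant node features. A *pair* is a two-element set of nodes, and we identify a graph with its edge set. We write $\oplus$ for symmetric difference, $N(v)$ for the neighborhood of $v$, and $d_{\mathrm{TV}}$ for total variation distance. The random graph $\mathbb G(n,p)$ contains each pair independently with probability $p$. An *invariant* is a vector-valued function that agrees on isomorphic graphs.

**1-dimensional Weisfeiler–Leman algorithm** Starting from a constant coloring $\chi_0$, let
$$\chi_t(v)=\big(\chi_{t-1}(v),\{\!\{\chi_{t-1}(u): u\in N(v)\}\!\}\big).$$
Let $\mathrm{wl}_t(F)$ be the multiset of $\chi_t$-colors of $F$, and let $\mathrm{wl}(F)=(\mathrm{wl}_t(F))_{t\ge0}$. If $\chi_3$ is injective, then $\mathrm{wl}_4(F)$ is an adjacency list of $F$ and determines it up to isomorphism.

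**Message-passing neural networks** An MPNN layer updates each node's vector from that vector and the multiset of its neighbors' vectors. After the last layer, the node vectors are pooled. The pooled vector is a function of $\mathrm{wl}(F)$. Conversely, for fixed $n$ and $t$, some $t$-layer MPNN has a pooled vector that determines $\mathrm{wl}_t(F)$ (Morris et al., 2019; Xu et al., 2019).

## 3 Independent and Coupled Rewiring

We formalize the ensemble architecture of Qian et al. (2024a) as follows. On input $G$, an upstream MPNN computes node vectors. A *prior* gives each pair $uv$ a score $\theta_{uv}$ that depends on the vectors of $u$ and $v$ and on whether $uv\in G$. A *sample* is a set $R$ of exactly $k$ pairs, drawn with probability proportional to $\exp(\sum_{e\in R}\theta_e)$. A score of $-\infty$ excludes a pair. The model draws any number of independent samples, each with its own prior and budget.

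A *member* is a rewired graph $F$. Whether a pair lies in $F$ is a fixed Boolean function of whether it lies in $G$ and in each sample. Removing one sample and adding another is an example. Each of the $M$ members is processed by a downstream MPNN and pooled. A feed-forward *head* maps the $M$ pooled vectors to the output.

The downstream model therefore sees no positional encodings, no marks on changed pairs, and no node correspondence between members. The ensemble is *independent* if no sample is used by two members, and *coupled* otherwise.

**Leave-one-out ensembles** Draw $r$ samples $R_1,\dots,R_r$ of size $k$ from the uniform prior. The $(r,k)$ *leave-one-out ensemble* has the $r+1$ members
$$F_0=G\oplus R_1\oplus\dots\oplus R_r,\qquad F_i=F_0\oplus R_i\quad(i\in[r]).$$
They satisfy
$$G=F_0\oplus\bigoplus_{i=1}^r(F_0\oplus F_i).\tag{1}$$
To use (1), the head must recover each member up to isomorphism and then find the node correspondence that pooling erased.

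## 4 Expressive Power of Rewired Ensembles

Our first result needs only the members $G\oplus R_1$, $G\oplus R_2$, and $G\oplus R_1\oplus R_2$.

**Theorem 4.1.** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and $k=\lceil Cn\ln n\rceil$. For every invariant $f$ of $n$-order graphs, there is a PR-MPNN with the $(2,k)$ leave-one-out ensemble and four downstream layers that, on every input $G$, outputs $f(G)$ with probability at least $1-1/n$.*

Take $f$ to be injective on isomorphism types. Then a single model separates every non-isomorphic pair with probability at least $1-2/n$, and every isomorphic pair with probability at most $2/n$. In the proof, the flips make each member recognizable to 1-WL. The flips that two members share also force their correct alignment, however symmetric $G$ is.

The head in Theorem 4.1 may be very large. Splitting the flips into more samples makes the construction efficient. The *size* of a ReLU network is its number of units and connections.

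**Theorem 4.2.** *There are $r=\Theta(\log^6 n)$ and $k=\Theta(n/\log^2 n)$ such that the following holds for all sufficiently large $n$. Let $f$ be an invariant computed from the adjacency matrix by a Boolean circuit of size $S$. There is a PR-MPNN with the $(r,k)$ leave-one-out ensemble that, on every input $G$, outputs $f(G)$ with probability at least $1-1/n$. It has three downstream layers, sum aggregation, sum pooling, and ReLU networks of total size $n^{O(1)}+O(S)$ with polynomially bounded integer weights.*

The total budget here is $rk=O(n\log^4 n)$. Next, we show that sharing samples is essential.

**Theorem 4.3.** *There is a constant $c>0$ such that, for all sufficiently large $n$ divisible by $42$, there are non-isomorphic connected 3-regular $n$-order graphs $G_0,G_1$ with the following property. For every PR-MPNN with an independent ensemble of $M$ members, the output distributions on $G_0$ and $G_1$ have total variation distance at most $M\exp(-cn)$.*

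Depth, width, priors, and budgets are unrestricted in this theorem. Classifying $G_0$ and $G_1$ with error at most $1/3$ thus requires $M\ge\exp(cn)/3$. The case $M=1$ shows that each of the three members in Theorem 4.1 is, on its own, almost useless on these graphs.

Finally, the budget in Theorem 4.1 has the right order.

**Proposition 4.4.** *Let $n,G_0,G_1$ be as in Theorem 4.3. Consider a PR-MPNN, coupled or not, with at most $(\ln n)/300$ members, which together always add at most $(n\ln n)/300$ distinct pairs to the input. For some $j\in\{0,1\}$, it fails to output $j$ on $G_j$ with probability at least $n^{-1/2}$.*

In particular, a constant number of members cannot be universal by removing edges alone. All proofs are in Appendix A.

## 5 Conclusion

Probabilistic rewiring can be both invariant and universal with high probability, using three coupled members and an optimal number of flips. Independent members need an exponentially large ensemble, even with learned priors. These results concern expressive power at a fixed, large graph order. They do not address training, and we have not optimized the constants. It remains open whether two coupled members suffice, and whether Theorem 4.2 holds with constantly many members and a near-linear budget.

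## A Missing Proofs

Throughout, $n$ is sufficiently large and $L=\ln n$. In Sections A.1–A.3, $G$ is arbitrary and
$$X=G\oplus R,\qquad R\sim\mathbb G(n,p),\qquad CL/n\le p\le n^{-1/2},$$
where $C$ is a large absolute constant. For $v\ne w$, let $U_{vw}$ be the set of nodes outside $\{v,w\}$ that are adjacent in $X$ to exactly one of $v,w$. Such a node has *sign* $+1$ if it is adjacent to $v$, and $-1$ otherwise. The *row* of a node is the set of pairs containing it.

### A.1 Auxiliary results

The first lemma lets us replace exactly-$k$ samples by independent flips.

**Lemma A.1.** *Suppose an event has probability at most $\delta$ for independent $R_i\sim\mathbb G(n,k_i/\binom n2)$, $i=1,2$. Then it has probability at most $n^4\delta$ for independent uniform sets of sizes $k_1,k_2$.*

*Proof.* The value $k_i$ is a mode of $|R_i|$, so it has probability at least $n^{-2}$. Condition on both sizes. ∎

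**Lemma A.2.** *Let $Z$ be a set of at most $n/100$ nodes containing $v\ne w$. Then $|U_{vw}\setminus Z|\ge pn$ except with probability $n^{-40}$.*

*Proof.* Each node outside $Z$ lies in $U_{vw}$ independently with probability at least $2p(1-p)$. The mean is at least $1.9pn$, and Chernoff's bound gives failure probability at most $\exp(-pn/5)$. ∎

Next, the degrees are jointly almost uniform modulo a small odd number.

**Lemma A.3.** *Let $q\ge3$ be odd with $pn\ge40q^2L$. Fix $v\neq w$ and a graph $B$ of maximum degree at most $n/20$. Condition on the restriction of $X$ to $B$ and to the rows of $v,w$. Then $(\deg_X z \bmod q)_{z\ne v,w}$ is within total variation distance $n^{-20}$ of uniform.*

*Proof.* The distance is at most the sum of the moduli of the nontrivial Fourier coefficients. Fix a frequency $a\in\mathbb Z_q^{n-2}$ with $t\ge1$ nonzero entries. Since $q$ is odd, the pairs $zz'$ inside its support with $a_z+a_{z'}=0$ form a bipartite graph. Hence the number of unconditioned pairs with $a_z+a_{z'}\ne0$ is at least
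$$t(n-2-t)+\binom t2-\frac{t^2}4-\frac{tn}{20}\ge\frac{tn}6.$$
Each contributes a factor of modulus $|1-p+p\zeta|$, where $\zeta\ne1$ is a $q$th root of unity. We have
$$|1-p+p\zeta|^2=1-2p(1-p)(1-\operatorname{Re}\zeta)\le1-8p/q^2.$$
So the coefficient has modulus at most $\exp(-2tpn/(3q^2))\le n^{-26t}$. There are at most $(nq)^t\le n^{2t}$ such frequencies. Sum over $t$. ∎

For signs $s_i\in\{\pm1\}$, the *signed histogram* of $J_1,\dots,J_u$ is $\sum_i s_i\mathbf e_{J_i}$, where the $\mathbf e_j$ are the standard unit vectors.

**Lemma A.4.** *Let $J_1,\dots,J_u$, $u\ge2$, be independent with finite ranges. Suppose the range of each can be split into $d$ classes, each of probability at least $\rho$. For fixed signs, their signed histogram takes any given value with probability at most $3\sqrt u\,(u\rho/3)^{-d/2}$.*

*Proof.* Let $g=\lfloor u/2\rfloor\ge u/3$, and let $\xi_j$ be independent uniform points on the unit circle. By Fourier inversion, followed by Hölder's inequality on $2g$ of the factors, the probability is at most
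$$\mathbb E_\xi\prod_i\big|\mathbb E_{J_i}\xi_{J_i}\big|\le\max_i\mathbb E_\xi\big|\mathbb E_{J_i}\xi_{J_i}\big|^{2g}.$$
The last expectation is the probability that two independent samples of $g$ copies of $J_i$ have the same histogram. This is at most the largest point probability of the multinomial vector of class counts.

That vector is distributed as $d$ independent Poisson variables, each of mean at least $g\rho$ and of total mean $g$, conditioned to sum to $g$. A Poisson variable of mean $\lambda$ has point probabilities at most $\lambda^{-1/2}$. The conditioning event has probability $g^g\exp(-g)/g!\ge1/(3\sqrt g)$. ∎

### A.2 Three members suffice

We need two lemmas, one to recover each member and one to align two of them.

**Lemma A.5.** *The coloring $\chi_3$ of $X$ is injective with probability at least $1-n^{-10}$.*

*Proof.* Put $T=\exp(\sqrt L)$, $s=\lceil\sqrt L\rceil$, $d=100s$, and $\rho=1/(2d)$. A sum of at least $n/2$ independent Bernoulli variables with parameters in $\{p,1-p\}$ has point probabilities $O((pn)^{-1/2})$. For large $C$, these are at most $\rho$. Its range can then be split greedily into $d$ classes of probability at least $\rho$. By Lemma A.4, a signed histogram of $u$ independent such sums, with arbitrary shifts, has point probabilities at most
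$$3\sqrt u\,\big(u/(6d)\big)^{-d/2}.\tag{2}$$
Note also that $\chi_2(v)=\chi_2(w)$ forces the signed histogram of the degrees in $U_{vw}$ to vanish.

*Two rounds.* Let $\mathcal E$ be the event that $|U_{vw}|\le T$ whenever $\chi_2(v)=\chi_2(w)$. Fix $v\ne w$, expose their rows, and let $u=|U_{vw}|$.

If $T<u\le n/3$, expose all remaining pairs except those between $U_{vw}$ and $[n]\setminus(U_{vw}\cup\{v,w\})$. The degrees in $U_{vw}$ are now independent. By (2), their signed histogram vanishes with probability at most $3\sqrt n\,T^{-d/4}\le n^{-20}$.

If $u>n/3$, reduce the degrees modulo $101$. Lemmas A.3 and A.4 bound the same probability by $2n^{-20}$. Thus $\mathcal E$ fails with probability at most $n^{-18}$.

*The third round.* Again fix $v\ne w$ and expose only their rows. We bound the probability that $\mathcal E$ holds and $\chi_3(v)=\chi_3(w)$. By Lemma A.2 and the definition of $\mathcal E$, we may assume $pn\le|U_{vw}|\le T$, at a cost of $n^{-40}$.

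If $\chi_3(v)=\chi_3(w)$, the positive and negative parts of $U_{vw}$ have the same multiset of $\chi_2$-colors. So there are distinct $v_1,w_1,\dots,v_s,w_s\in U_{vw}$ with $\chi_2(v_i)=\chi_2(w_i)$ for all $i$. There are at most $T^{2s}\le n^3$ candidate sequences. Fix one.

Expose the rows of $v_i,w_i$ for $i=1,\dots,s$ in turn, and put
$$Z_0=U_{vw}\cup\{v,w\},\qquad Z_i=Z_{i-1}\cup U_{v_iw_i}.$$
If some $|U_{v_iw_i}|$ exceeds $T$, then $\mathcal E$ excludes this sequence, and we stop. Otherwise $|Z_i|=o(n)$ throughout. The pairs from $v_i,w_i$ to the complement of $Z_{i-1}$ are unexposed before step $i$. Hence Lemma A.2 gives $|Z_i\setminus Z_{i-1}|\ge pn$ for all $i$, except with probability $sn^{-40}$.

Now expose all pairs except those between $Z_s\setminus Z_0$ and $[n]\setminus Z_s$. The degrees in $Z_0$ are fixed, and those in $Z_s\setminus Z_0$ are independent. The signed histogram on $U_{v_iw_i}$ depends only on degrees in $Z_i$. Given the degrees in $Z_{i-1}$, its vanishing prescribes the signed histogram on $Z_i\setminus Z_{i-1}$. By (2) with $pn\le u\le T$, this has probability at most $3\sqrt T\exp(-d/2)\le\exp(-40s)$.

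All $s$ histograms therefore vanish with probability at most $\exp(-40s^2)\le n^{-40}$. A union bound over the sequences and over $v,w$ completes the proof. ∎

**Lemma A.6.** *Let $Y=X\oplus R'$ with an independent $R'\sim\mathbb G(n,p)$. With probability at least $1-n^{-10}$, the identity is the unique permutation $\pi$ of $[n]$ minimizing $|\pi X\oplus Y|$.*

*Proof.* Let $\pi$ move $t\ge2$ nodes, and put $D=\pi X\oplus X$. Then
$$|\pi X\oplus Y|-|X\oplus Y|=|D|-2|D\cap R'|.$$
Given $X$, this is nonpositive with probability at most $(2\sqrt p)^{|D|}\le\exp(-|D|)$.

Of the pairs meeting the moved nodes, at most $t/2$ are fixed. So $\pi$ moves at least $t(n-2)/2$ pairs. From their cycles under $\pi$, we can choose at least $tn/7$ disjoint couples $\{e,\pi e\}$. Independently for each couple, exactly one of its two pairs lies in $X$ with probability at least $p$, and then $\pi e\in D$. Thus
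$$\mathbb E\exp(-|D|)\le(1-p/2)^{tn/7}\le n^{-Ct/14}.$$
At most $n^t$ permutations move exactly $t$ nodes. Sum over $t$. ∎

*Proof of Theorem 4.1.* First let $R_1,R_2\sim\mathbb G(n,p)$ be independent, with $p=k/\binom n2$. Apply Lemma A.5 to $F_1$, to $F_2$, and, with parameter $2p(1-p)$, to $F_0$. Apply Lemma A.6 to $(X,Y)=(F_i,F_0)$ for $i=1,2$, which is valid because $R_i$ is independent of $F_i$. By Lemma A.1, all five conclusions hold for exactly-$k$ samples except with probability $5n^{-6}$.

Choose a four-layer MPNN whose pooled vector determines $\mathrm{wl}_4$. From the three pooled vectors, the head obtains isomorphic copies of $F_0,F_1,F_2$. It relabels the last two to minimize their edit distances to the first, which restores the true correspondence. Equation (1) then gives a graph isomorphic to $G$, on which the head evaluates $f$. This map has finitely many possible inputs, so a ReLU network computes it exactly. ∎

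### A.3 Polynomial-size networks

Fix an odd integer $q\in[40L,41L]$. For an integer $j$, let $\varphi(j)=\mathbf e_{j\bmod q}-\frac1q\mathbf 1\in\mathbb R^q$, so that $\|\varphi(j)\|\le1$. The *signature* of a node is the sum of $\varphi(\deg z)$ over its neighbors $z$.

**Lemma A.7.** *Let $J_1,\dots,J_u$ be independent and uniform modulo $q$, and let $V=\sum_is_i\varphi(J_i)$ for fixed signs.*

1. *$\|V\|\le20(\sqrt u+q)$ except with probability $n^{-20}$.*
2. *If $900q\le u\le n$, then for each fixed vector $y$, $\|V-y\|\ge\sqrt u/30$ except with probability $n^{-20}$.*

*Proof.* For a unit vector $\theta$, the variable $\langle\theta,\varphi(J_i)\rangle$ is centered, is bounded by $1$, and has variance at most $1/q$. Bernstein's inequality gives
$$\Pr\big[\langle\theta,V\rangle\ge10(\sqrt u+q)\big]\le\exp(-7q).$$
A union bound over a $1/2$-net of the unit sphere with at most $5^q$ points proves the first claim.

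For the second, $V$ is a fixed translate of a signed histogram. The unit cubes around the lattice points in a ball of radius $\sqrt u/30$ lie in a ball of radius $\sqrt u/20$. By volume, there are at most $(2\pi\mathrm e\,u/(400q))^{q/2}$ such points. By Lemma A.4, each has probability at most $3\sqrt u\,(3q/u)^{q/2}$. The product is at most $3\sqrt n\,2^{-q}\le n^{-20}$. ∎

Let $Y=X\oplus R'$ with an independent $R'\sim\mathbb G(n,\eta/n)$, where $\eta\le1$. Write $x_v,y_v$ for the signatures in $X,Y$, and put $\delta_v=y_v-x_v$. Let $h(v,w)=|N_X(v)\oplus N_X(w)|$, which satisfies the triangle inequality.

**Lemma A.8.** *Suppose $pn\ge L^4$. With probability at least $1-n^{-10}$, for all $v\ne w$ and $h=h(v,w)$,*
$$h\ge pn,\qquad\frac{\sqrt h}{40}\le\|x_v-x_w\|\le40\sqrt h,\qquad\|\delta_v-\delta_w\|\le200\big(\sqrt{\eta h}+q\big).$$

*Proof.* Fix $v\ne w$, and expose their rows in $X$ together with all of $R'$. Let $u=|U_{vw}|$, so that $h\in\{u,u+2\}$. Recall that a binomial variable of mean $\mu$ is at least $t$ with probability at most $2^{-t}$ whenever $t\ge6\mu$. By this and Lemma A.2, the following hold except with probability $n^{-20}$:

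- $u\ge pn$;
- $R'$ has maximum degree at most $q$;
- at most $6\eta h+q$ pairs of $R'$ meet $U_{vw}$.

Now also expose $X$ on the pairs of $R'$. This fixes every difference $\deg_Yz-\deg_Xz$. By Lemma A.3, at a further cost of $n^{-20}$, we may treat the residues $\deg_Xz\bmod q$ for $z\ne v,w$ as independent and uniform. The residues of $\deg_Yz$ are fixed shifts of these, so they are independent and uniform too.

Let $s_z$ be the sign of $z\in U_{vw}$. The vector $x_v-x_w$ equals $\sum_{z\in U_{vw}}s_z\varphi(\deg_Xz)$ plus a fixed vector of norm at most $2$. Since $q=o(\sqrt u)$, Lemma A.7 gives both bounds on its norm.

Let $U'$ be the set of nodes of $U_{vw}$ that meet $R'$, so that $|U'|\le12\eta h+2q$. Then
$$\delta_v-\delta_w=\sum_{z\in U'}s_z\varphi(\deg_Yz)-\sum_{z\in U'}s_z\varphi(\deg_Xz)$$
up to an error of norm at most $2q+4$. The error comes from the changed neighbors of $v,w$ and from the terms $z\in\{v,w\}$. Apply Lemma A.7(1) to both sums, and take a union bound over $v,w$. ∎

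A single $\delta_v$ can be much larger than the distance from $x_v$ to the nearest other signature. We therefore match all nodes at once. The bisection below is the standard estimate for Young's integral (Young, 1936).

**Lemma A.9.** *Suppose that $h(v,w)>0$, $\sqrt{h(v,w)}/40\le\|x_v-x_w\|\le40\sqrt{h(v,w)}$, and $\|\delta_v-\delta_w\|\le\varepsilon\sqrt{h(v,w)}$ for all $v\ne w$, where $\varepsilon\lceil\log_2n\rceil<40^{-3}$. Then the identity is the unique permutation minimizing $\sum_v\|x_v-y_{\pi(v)}\|^2$.*

*Proof.* Consider a nontrivial cycle $v_0,v_1,\dots,v_\ell=v_0$ of $\pi$, and write $t$ for $v_t$. Put
$$H(i,j)=\sum_{i\le t<j}h(t,t+1),\qquad I(i,j)=\sum_{i\le t<j}\langle\delta_{t+1}-\delta_j,\,x_{t+1}-x_t\rangle.$$
The increments of $x$ around the cycle sum to zero. So the cost of the cycle exceeds that of the identity on the same nodes by
$$\sum_{0\le t<\ell}\|x_{t+1}-x_t\|^2+2I(0,\ell).$$
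We have $I(i,i+1)=0$ and, for $i<l<j$,
$$I(i,j)=I(i,l)+I(l,j)+\langle\delta_l-\delta_j,\,x_l-x_i\rangle.$$
The last term has modulus at most $40\varepsilon\sqrt{h(i,l)h(l,j)}\le20\varepsilon H(i,j)$, by the triangle inequality for $h$. Repeated bisection gives $|I(0,\ell)|\le20\varepsilon\lceil\log_2n\rceil H(0,\ell)$. The excess is therefore at least
$$\big(40^{-2}-40\varepsilon\lceil\log_2n\rceil\big)H(0,\ell)>0.\qquad∎$$

*Proof of Theorem 4.2.* For a large constant $\Gamma$, let $k=\lfloor n/(4\Gamma L^2)\rfloor$ and $r=\lceil8\Gamma^2L^6\rceil+1$.

*Alignment.* Fix $i\in[r]$, and let $K$ be the size of $\bigoplus_{j\ne i}R_j$. Draw the $(r-1)k$ pairs of these samples one at a time. Each repeats an earlier pair with conditional probability $o(1)$. Hence fewer than a quarter are repeats, except with probability $\exp(-n)$, and then $(r-1)k/2\le K\le rk$.

Given $K$, the set $\bigoplus_{j\ne i}R_j$ is uniform and independent of $R_i$. The corresponding parameters $p=K/\binom n2$ and $\eta=nk/\binom n2$ satisfy $pn\ge\Gamma L^4$ and $\eta\le1/(\Gamma L^2)$. By Lemma A.1, the conclusions of Lemma A.8 hold for $(X,Y)=(F_i,F_0)$ except with probability $n^{-6}$.

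For large $\Gamma$, these conclusions give the hypotheses of Lemma A.9 with $\varepsilon=8400/(\sqrt\Gamma L)$. They also show that the $x_v$ are distinct and that the $y_v$ are distinct. So, with probability at least $1-1/n$, every member has distinct signatures, and a minimum-cost assignment aligns every $F_i$ with $F_0$.

*The network.* The first layer computes $\mathbf e_{\deg v\bmod q}$. The second sums these vectors over the neighbors of $v$. Read the resulting histogram as an integer $\mathrm{id}(v)<n^q$. Distinct signatures give distinct integers. The product of their pairwise differences has $O(n^2L^2)$ prime factors, so the integers remain distinct modulo some prime $\ell\le n^3$.

For each prime $\ell\le n^3$, the second layer outputs the one-hot vector of $\mathrm{id}(v)\bmod\ell$. The third layer outputs this vector and its outer product with the sum of the neighbors' vectors. After sum pooling, the first part reveals whether the residues modulo $\ell$ are distinct, and which ones occur. If they are distinct, the second part is an adjacency matrix of the member, padded with zeros.

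The head extracts these matrices, recomputes the signatures, solves $r$ assignment problems, applies (1), and evaluates the circuit for $f$. Apart from that circuit, every update function and the head is a polynomial-time map on integers of magnitude at most $n^2$. A ReLU network converts such an integer to one-hot form using three units per value, and simulates a Boolean gate using $O(1)$ units. This gives the stated size and weights. ∎

### A.4 Lower bounds

**The graphs** Let $n=42m$. Take $m$ triangles in cyclic order, and join the second node of each to the first node of the next. Give the third node of each triangle a dangling edge, called its *leg*. In this base graph, every node has three incident edges, counting legs.

Replace each base node by the gadget of Cai et al. (1992). It has two *ports* $(e,0),(e,1)$ for each incident edge $e$, and a *middle node* for each even-weight $z\in\{0,1\}^3$. The middle node $z$ is adjacent to the three ports $(e,z_e)$. Thus the gadget is $K_4$ with every edge subdivided. The three gadgets of triangle $i$ form *block* $i$.

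Add copies $A_1,\dots,A_m$ of $K_4$ and $B_1,\dots,B_m$ of $K_{3,3}$, each with one edge subdivided. We call these *tokens*, and the subdividing node is the token's *root*.

Choose a *twist* in $\{0,1\}$ for each base edge and each leg, and choose permutations $\sigma,\tau$ of $[m]$.

- For a base edge $e$ with twist $t$, join port $(e,j)$ at one end to port $(e,j\oplus t)$ at the other, for $j=0,1$.
- For leg $i$ with twist $x_i$, join its port $x_i$ to the root of $A_{\sigma(i)}$, and its other port to the root of $B_{\tau(i)}$.

The result is a connected 3-regular graph of order $42m$.

**Lemma A.10.** *Two graphs of this family are isomorphic if and only if their sums of twists have the same parity.*

*Proof.* Translating a gadget by a vector of weight two toggles two incident twists. The base graph is connected and tokens of one type are interchangeable, so equal parity implies isomorphism.

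Conversely, the edges on cycles of length at most six are exactly those inside gadgets and tokens. Indeed, the edges attaching tokens are bridges. A cycle with at least three edges between gadgets has length at least nine. A cycle with exactly two must twice travel between ports $(e,0)$ and $(e,1)$ inside a gadget, so it has length at least ten. Hence isomorphisms preserve gadgets, middle nodes, roots, and token types.

Choose one middle node in each gadget. Mark the neighbors of the chosen nodes and the roots of all $A_i$. As the chosen vectors have even weight, the number of edges with both ends marked is congruent modulo $2$ to $5m$ plus the sum of the twists. This holds for every choice, so the parity is an isomorphism invariant. ∎

Let $G_0,G_1$ represent the two parities. In each triangle $i$, fix one base edge, and let $Q_i$ be the four pairs between its ports at the two ends. Toggling its twist replaces a graph $G$ of the family by $G\oplus Q_i$.

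**Lemma A.11.** *If $F$ agrees with a graph of the family on all pairs meeting block $i$, then $\mathrm{wl}(F)=\mathrm{wl}(F\oplus Q_i)$.*

*Proof.* Partition the nodes as follows. Each node outside the block, and each of the block's six outward ports, is a singleton class. The other ports form the six classes $\{(e,0),(e,1)\}$. The middle nodes form six classes of size two, according to their outward port.

An inward port has one neighbor in each middle class of its gadget and one in the opposite port class. A middle node has one neighbor in each inward port class of its gadget and is adjacent to its outward port. So, in both graphs, a node's number of neighbors in each class depends only on its own class, and these numbers agree between the graphs. By induction, every node receives the same color in both graphs in every round. ∎

*Proof of Theorem 4.3.* Total variation distance is subadditive over independent coordinates. It therefore suffices to bound the distance between the two laws of $\mathrm{wl}(F)$ for a single member $F$ by $\exp(-\Omega(n))$.

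*Reduction to independent changes.* All nodes of $G_0$ and $G_1$ have the same upstream vector. Every prior therefore has one value on edges and one on non-edges. Let $a$ and $b$ be the numbers of removed and added pairs. The law of $(a,b)$ is the same on both inputs. Given $(a,b)$, the removed and added sets are independent and uniform. So we may fix $(a,b)$.

Put $\alpha=a/(3n/2)$ and $\beta=b/(\binom n2-3n/2)$. Complementing $F$ replaces $(\alpha,\beta)$ by $(1-\alpha,1-\beta)$ and preserves 1-WL equivalence. Hence we may assume $\beta\le1/2$.

Now instead remove each edge with probability $\alpha$ and add each non-edge with probability $\beta$, all independently. The *observation* consists of $\mathrm{wl}(F)$ and the numbers of removals and additions. Let $\mu_j$ be its law on $G_j$. The counts equal $(a,b)$ with the same probability on both inputs, and this probability is at least $n^{-4}$. Thus it suffices to prove $d_{\mathrm{TV}}(\mu_0,\mu_1)\le\exp(-\Omega(n))$, uniformly in $\alpha$ and $\beta\le1/2$.

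*Case 1: $\beta\ge6/m$.* Here the added edges hide which tokens are attached to which ports. Set the twists of all base edges to zero, and choose the leg twists $x$ and the permutations $\sigma,\tau$ uniformly. They determine a perfect matching $\Pi$ between the $2m$ leg ports and the $2m$ roots.

Let $W$ be the restriction of $F$ to all pairs between leg ports and roots. The observation is a function of $W$, of $|W\cap\Pi|$, and of randomness independent of $(W,\Pi)$. By Lemma A.10,
$$d_{\mathrm{TV}}(\mu_0,\mu_1)\le\sum_{j=0}^{2m}\|\nu_j\|_1,\qquad\nu_j(W)=\mathbb E_\Pi\Big[(-1)^{|x|}\Pr[W\mid\Pi]\,\mathbf 1\{|W\cap\Pi|=j\}\Big].$$

Let $\mathbb P_0$ be the law under which $W$ contains each of these pairs independently with probability $\beta$. For a complex $\zeta$ of modulus one, put
$$\omega(1)=\frac{\zeta(1-\alpha)}\beta,\qquad\omega(0)=\frac\alpha{1-\beta},\qquad\Lambda(W)=\mathbb E_\Pi\Big[(-1)^{|x|}\prod_{e\in\Pi}\omega(W_e)\Big],$$
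where $W_e$ indicates whether $e\in W$. Then $\sum_j\zeta^j\nu_j(W)=\mathbb P_0(W)\Lambda(W)$. Extracting a coefficient and applying Cauchy–Schwarz gives $\|\nu_j\|_1\le\max_\zeta(\mathbb E_0|\Lambda|^2)^{1/2}$.

Let $\kappa=|\mathbb E_0\omega|^2\le1$ and $\lambda=\mathbb E_0|\omega|^2-\kappa$. As $\beta\le1/2$, we have $0\le\lambda\le1/\beta$. For an independent copy $(x',\sigma',\tau')$ with matching $\Pi'$,
$$\mathbb E_0|\Lambda|^2=\mathbb E\Big[(-1)^{|x|+|x'|}(\kappa+\lambda)^{|\Pi\cap\Pi'|}\,\kappa^{2m-|\Pi\cap\Pi'|}\Big].$$
Let $I_i$ and $J_i$ indicate $\sigma(i)=\sigma'(i)$ and $\tau(i)=\tau'(i)$. If $x_i\ne x_i'$, the matchings share no edge at leg $i$, and this leg contributes the factor $-\kappa^2$. Otherwise it contributes $(\kappa+\lambda I_i)(\kappa+\lambda J_i)$. Averaging over $x,x'$ gives
$$\mathbb E_0|\Lambda|^2=\mathbb E\prod_{i=1}^m\frac{\kappa\lambda(I_i+J_i)+\lambda^2I_iJ_i}2\le\mathbb E\prod_{i=1}^m\Big(\frac{I_i+J_i}{2\beta}+\frac{I_iJ_i}{2\beta^2}\Big).$$
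Any $l$ given indicators $I_i$ all equal one with probability $(m-l)!/m!\le(\mathrm e/m)^l$. The same holds, independently, for the $J_i$. Expanding the product, with $y=\mathrm e/(\beta m)\le\mathrm e/6$, we obtain
$$\mathbb E_0|\Lambda|^2\le(y+y^2/2)^m\le(9/16)^m.$$
Hence $d_{\mathrm{TV}}(\mu_0,\mu_1)\le(2m+1)(3/4)^m$.

*Setup for $\beta<6/m$.* Fix $\sigma,\tau$, choose the twists $t\in\{0,1\}^m$ at $Q_1,\dots,Q_m$ uniformly, and set all other twists to zero. Call the resulting input $G(t)$. In each remaining case we define when an index is *blind*. On the outcomes $(t,F)$ with a blind index, we then give an involution that reverses the parity of $t$ and preserves both probability and observation. It follows that $d_{\mathrm{TV}}(\mu_0,\mu_1)$ is at most the probability that no index is blind.

*Case 2: $\beta<6/m$ and $\alpha\ge1/2$.* Call $i$ blind if $F\cap Q_i=\emptyset$. For the first blind $i$, toggle $t_i$ and keep $F$. This is an involution of the required kind. Indices are blind independently with probability $\alpha^2(1-\beta)^2\ge1/16$, so the distance is at most $(15/16)^m$.

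*Case 3: $\beta<6/m$ and $\alpha<1/2$.* Call $i$ blind if $F$ agrees with $G(t)$ on all pairs meeting block $i$. For the first blind $i$, toggle $t_i$ and replace $F$ by $F\oplus Q_i$. The removed and added sets do not change, and Lemma A.11 shows that $\mathrm{wl}(F)$ does not change either.

A block meets $48$ edges and at most $30n$ non-edges. Given $t$, it is therefore blind with probability at least $2^{-48}(1-6/m)^{30n}\ge\gamma$, for an absolute constant $\gamma>0$.

We use the following case of the inequality of Finner (1992). If events are determined by independent variables, and each variable affects at most two of them, then the probability that all occur is at most the square root of the product of their probabilities. Each pair meets at most two blocks, so the distance is at most $(1-\gamma)^{m/2}$. ∎

*Proof of Proposition 4.4.* Take $G_1=G_0\oplus Q_1$. The *pattern* of a pair is the set of members containing it. As above, the numbers of edges and of non-edges with each pattern have the same joint law on both inputs. Given these numbers, the patterns are assigned uniformly among the edges and, independently, among the non-edges. We can therefore couple the two runs by exchanging the patterns of the two edges of $G_0$ in $Q_1$ with those of its two non-edges in $Q_1$.

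Consider the event that the $48$ edges meeting block $1$ all have the same pattern, and that every non-edge meeting block $1$ has the empty pattern. On this event, each member either contains no pair meeting the block or agrees with its input on all such pairs. In the first case, it is the same graph in both runs. In the second, Lemma A.11 applies. So the two runs give the same output.

Let $M\le L/300$ be the number of members. Some pattern is carried by at least a $2^{-M}$ fraction of the edges, and thus by at least $96$ edges. The first condition therefore has probability at least $2^{-48(M+1)}$.

At most $nL/300$ non-edges have a nonempty pattern. Placing them one at a time, each meets block $1$ with conditional probability at most $90/n$. The event thus has probability at least
$$2^{-48(M+1)}(1-90/n)^{nL/300}\ge2n^{-1/2}.$$
Whenever it occurs, at least one of the two runs errs. Hence one of the two error probabilities is at least $n^{-1/2}$. ∎
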